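# How Close Can Local Learning Get to Self-Supervised Backpropagation in Wide Random ReLU Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Local self-supervised learning (local-SSL) reproduces the gradients of end-to-end self-supervised backpropagation (BP-SSL) in linear networks with orthonormal weights (Zihan et al., 2026). We determine how much of this agreement can survive a ReLU. We study fully connected networks with random orthonormal weights, the CLAPP loss with its optimal top projection, and continuously augmented data of dimension $d>1$. Width tends to infinity first and depth $L$ second. At relative depth $t=l/L\in(0,1)$, the best squared cosine between the BP error signal and a modulated prediction from the reference input converges to

$$\Phi(t)=\frac{4t^3}{1+t+t^2+t^3}.$$

One feedback matrix attains this value, and $o(L^d)$ separately modulated pathways cannot exceed it. The projection that CLAPP learns reaches only $\Phi(t)/(L-l)$. For weight updates, every rule that sends the same signal to a positive sample and its negative has squared cosine $O(\sqrt{\log L}/L)$, at any batch size. These results concern gradients at random weights, not accuracy after training.

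## 1 Introduction

A cortical synapse can plausibly use the activity of its two neurons, a dendritic input and a few neuromodulators. Backpropagation (BP) needs more, because its error signal depends on the state of every neuron above the synapse. Rules such as CLAPP (Illing et al., 2021) replace this signal by a prediction computed from another view of the input.

Zihan et al. (2026) proved that the replacement is exact in orthonormal linear networks. For ReLU networks they defined a *theoretical optimum of local-SSL*, in which the feedback matrix is fitted to the BP error signal (their Definition 3.4). They estimated it numerically and found CLAPP with direct feedback (DFB) close to it in trained six-layer networks.

This leaves two questions. (1) What is the value of the optimum, and can richer feedback exceed it? (2) How close to BP can the resulting weight updates be? We answer both for wide, deep ReLU networks with random orthonormal weights, under the assumptions of Section 3.

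- *Exact optimum:* The optimal squared cosine is $\Phi(l/L)$, independently of the data. Non-linear feedback from the reference and $o(L^d)$ neuromodulators do not improve it. On $d$-dimensional manifolds the threshold $L^d$ is sharp (Theorem 1).
- *Room for improvement:* CLAPP is asymptotically the best rule without top-down information. It falls short of the optimum by a factor $L-l$, and so does its DFB variant (Theorem 2).
- *Weight updates:* With a fixed number of pathways and a fixed batch size, the alignment of weight updates tends to zero. For rules that treat both samples of a pair alike, we bound it uniformly in the batch size and find the exact constant at batch size one (Theorem 3).
- *Finite depth:* Weaker bounds on the error signal hold at every depth and for all unit-norm inputs (Proposition 4).

## 2 State of the Art

**Guarantees and limits for local learning.** The theorems of Zihan et al. (2026) concern linear networks. Casnici et al. (2026) learn direct feedback that is exact in linear networks, and bound its error from above in non-linear ones. Baldi and Sadowski (2016) show that deep weights need information about the targets. Wu et al. (2026) analyse Forward-forward (Hinton, 2022) in residual networks, where they bound an error plateau from above and study the rank of the error signals. To our knowledge, the best possible alignment of local-SSL in a non-linear network has not been computed.

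**Wide ReLU networks.** We use the arc-cosine kernel (Cho and Saul, 2009) and its power series (Daniely et al., 2016). Balduzzi et al. (2017) described how gradients decorrelate with depth. The decay $3\pi/j$ of angles and the gate factor $(l/j)^3$ are known from the neural tangent kernel (Hayou et al., 2019; Huang et al., 2020). Those calculations assume a readout independent of the hidden weights. In BP-SSL the readout is fitted to the network's own activities, which changes the answer. We therefore split the backward signal into a correlated and an isotropic part, as Yang (2020) does for Gaussian weights. The new work is to control both parts at large depth, despite the contrastive cancellations, and to optimize over local rules.

## 3 Depth limits the approximation of BP-SSL

**Network.** Inputs are unit vectors in $\mathbb R^{n_0}$, padded with zeros to width $n$. Set

$$z^0_x=x,\qquad a^j_x=W^jz^{j-1}_x,\qquad z^j_x=\rho(a^j_x),\qquad \rho(a)=\sqrt2\max(a,0).$$

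The $W^j$ are independent, uniformly distributed orthonormal $n\times n$ matrices. Write $D^j_x=\operatorname{diag}\rho'(a^j_x)$ and $J^l_x=\partial z^L_x/\partial z^l_x$.

**Data.** A triple consists of a reference input $x'$, a positive sample $x^+$ and an independent negative sample $x^-$, each with law $P$. We assume:

- **(D1)** For some $d>1$, every ball of radius $\epsilon$ has $P$-measure at most $C\epsilon^d$.
- **(D2)** The pair $(x^+,x')$ has density $1+\phi$ with respect to $P\otimes P$, where $\phi$ is bounded, symmetric and not almost everywhere zero.

For example, both hold for a finite set of images whose augmentation laws satisfy (D1) and are not all equal.

**Loss.** With the CLAPP hinge $f(s)=\max(0,1-s)$ and a fixed $\lambda>0$, let

$$\mathcal L^l=\mathbb E\big[f(z^{l\top}_{x^+}B^lc)+f(-z^{l\top}_{x^-}B^lc)\big]+\lambda\|B^l\|_F^2 .$$

Here $c=z^l_{x'}$ (lateral) or $c=z^L_{x'}$ (DFB), and $B^l_*$ denotes the minimizer. As in Zihan et al., $c$ is held constant when differentiating, and BP-SSL uses $\mathcal L^L$ at $B^L_*$. The top scores lie inside the margin for large $L$ (Appendix A.3). Up to the sign of the sample, the BP error signal is therefore

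$$\delta(x,x')=J_x^{l\top}B^L_*z^L_{x'} .$$

A local rule replaces $\delta$ by a signal $\hat\delta$.

**Definition.** A rule has *$r$ pathways* if $\hat\delta(x,x')=\sum_{i=1}^r\gamma_i\,b_i(x')$. The vectors $b_i$ are arbitrary functions of the reference and of all weights. The scalar modulators $\gamma_i$ may also depend on the sample and its batch. A rule is *feedback-free* if $\hat\delta$ depends only on the data and on $W^1,\dots,W^l$. A rule is *shared* if $x^+$ and $x^-$ receive the same vector in each triple. That vector may depend on the whole batch and on all weights.

| Loss used on this network | Pathways | Feedback-free | Shared |
|---|---|---|---|
| CLAPP, lateral $B^l_*$ | 1 | yes | inside the margin |
| CLAPP with DFB, any $B^l$ | 1 | no | inside the margin |
| Sum of these two | 2 | no | inside the margin |
| Any function of $(z^l_{x^+}-z^l_{x^-})^\top B^lc$ | 1 | depends on $B^lc$ | yes |
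| Forward-forward | – | yes | no |

**Alignment.** The symbol $\mathbb E$ averages over data at fixed weights, with $x$ equally likely to be $x^+$ or $x^-$. Define

$$\cos^2(X,\hat X)=\frac{(\mathbb E\langle X,\hat X\rangle)^2}{\mathbb E\|X\|^2\;\mathbb E\|\hat X\|^2}.$$

Over a class of rules closed under scaling, its supremum is one minus the least relative mean squared error.

**Limits.** All statements hold in the *wide limit*. This means up to errors that vanish in probability as $n\to\infty$, at fixed depth, number of pathways and batch size. The symbols $o$ and $O$ refer to the subsequent limit $L\to\infty$ with $l/L\to t\in(0,1)$. Constants $c,C>0$ may depend on $t$, $\lambda$ and the data. Theorems 1–3 assume (D1) and (D2).

### 3.1 The exact optimum for the error signal

Let $\mathcal A_r$ be the supremum of $\cos^2(\delta,\hat\delta)$ over rules with $r$ pathways.

**Theorem 1.**

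(a) *If $1\le r=o(L^d)$, then $\mathcal A_r=\Phi(t)+o(1)$. CLAPP with DFB attains this value with the single matrix $B^l=\bar J^\top B^L_*$, where $\bar J=\int J^l_y\,P(dy)$. The least relative error in Definition 3.4 of Zihan et al. is $1-\Phi(t)+o(1)$.*

(b) *Suppose also that $C\epsilon^{-d}$ balls of radius $\epsilon$ cover the support of $P$, for all $\epsilon\le1$. If $r/L^d\to\infty$, then $\mathcal A_r=1-o(1)$.*

The proof uses the kernel $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. As functions of an input correlation $u=\cos\theta$, define

$$u_j=\kappa^{\circ j}(u)=\cos\theta_j,\qquad p_j=\kappa'(u_{j-1})=1-\frac{\theta_{j-1}}{\pi},\qquad \Pi_{l,j}=\prod_{i=l+1}^{j}p_i .$$

Empty products equal one. A bar over one of these functions denotes its value at $u=0$. By Appendix A.1, $\Pi_{l,j}$ is a power series in $u$ with non-negative coefficients summing to one, and for $l\le j\le L$,

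$$\bar\Pi_{l,j}=(l/j)^3+o(1),\qquad |\Pi_{l,j}-\bar\Pi_{l,j}|\le \frac{C}{L\theta}.\tag{1}$$

From now on we multiply $\delta$ by $2\lambda L^3$, which changes no cosine. We write $\mu=(x,x')$ and $\nu=(y,y')$. The following lemma is proved in Appendix A.3.

**Lemma 1.** *There are a splitting $\delta_\mu=s_\mu+\xi_\mu$, continuous positive semidefinite kernels $Q^j$, and a bounded kernel $\mathcal E$ with $\int\mathcal E(x',x')\,dP>0$, such that*

$$\langle\delta_\mu,\delta_\nu\rangle=\langle s_\mu,s_\nu\rangle+N_{\mu\nu},\qquad N_{\mu\nu}=\sum_{j=l+1}^{L}Q^j_{\mu\nu}\,\Pi_{l,j-1}(x\cdot y).\tag{2}$$

*Uniformly in $\mu$, $\nu$ and $j$,*

$$L^3Q^j_{\mu\nu}=(j/L)^3\mathcal E(x',y')+o(1),\qquad L^3\|s_\mu\|^2=t^3\mathcal E(x',x')+o(1).\tag{3}$$

*Proof of Theorem 1.* Put $\omega=\int_t^1\tau^3d\tau=(1-t^4)/4$, and note that $\int_t^1\tau^3(t/\tau)^3d\tau=t^3(1-t)=\omega\Phi$. By (1)–(3), both $L^2N_{\mu\nu}$ and $L^2\langle\delta_\mu,\delta_\nu\rangle$ converge boundedly to

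$$\omega\,\mathcal E(x',y')\,\big[\Phi+(1-\Phi)\mathbf 1_{x=y}\big].\tag{4}$$

*Upper bound.* Fix $x'$. The sample has a conditional law $P_{x'}\le CP$. The best $r$-dimensional subspace captures energy $\Lambda_r$, the sum of the $r$ largest eigenvalues of the kernel $\langle\delta(x,x'),\delta(y,x')\rangle$ on $L^2(P_{x'})$. Since $\Lambda_r$ is continuous in the Hilbert–Schmidt norm, we may use the limiting kernel (2). Moreover, $\Lambda_r$ is subadditive. For a positive semidefinite kernel it is at most the trace, and at most $r$ times the operator norm.

Let $K=\lceil r^{1/d}L\rceil$. Split each $\Pi_{l,j-1}$ by degree. This splits $N$ into three positive semidefinite kernels.

- Degree zero gives trace $L^{-2}[\omega\Phi\,\mathcal E(x',x')+o(1)]$.
- Since $(1-1/K)^K\ge1/4$, the coefficients of degrees $1,\dots,K$ sum to at most $4[\Pi_{l,j-1}(1-1/K)-\bar\Pi_{l,j-1}]$. By (1) this is at most $C\sqrt K/L=o(1)$. The trace is therefore $o(L^{-2})$.
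- Higher degrees give a kernel bounded by $CL^{-2}|x\cdot y|^K$. We have $|x\cdot y|\le\exp(-\frac12\min_\pm\|x\pm y\|^2)$, so (D1) gives $\int|x\cdot y|^KP(dy)\le CK^{-d/2}$. By the Schur test, this part contributes at most $CrL^{-2}K^{-d/2}=o(L^{-2})$.

The kernel $\langle s_\mu,s_\nu\rangle$ has trace $O(L^{-3})$. Averaging over $x'$ and dividing by $\mathbb E\|\delta\|^2$ gives $\mathcal A_r\le\Phi+o(1)$.

*Attainment.* The matrix $\bar J^\top B^L_*$ produces the signal $\hat\delta=\int\delta(y,x')P(dy)$. As $P$ has no atoms, (4) shows that $L^2\|\hat\delta\|^2$ and $L^2\langle\hat\delta,\delta\rangle$ both tend to $\omega\Phi\,\mathcal E(x',x')$. The squared cosine thus tends to $\Phi$, and the relative error to $1-\Phi$. Before rescaling, $\|B^lz^L_{x'}\|=O(L^{-4})$. This bound is uniform in $x'$, because the map is Lipschitz uniformly in $n$. The local scores are therefore inside the margin, and $\hat\delta$ is the actual CLAPP signal.

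*Part (b).* Choose at most $r$ points $y_i$ such that every point of the support is within angle $o(1/L)$ of one of them. Take $b_i=\delta(y_i,x')$, and let the modulators select the $y_i$ nearest to $x$. Since $\theta_j\le\theta$, we have $1-\Pi_{l,j}\le L\theta/\pi=o(1)$. Equations (2) and (3) then give $\|\delta(x,x')-b_i\|^2=o(L^{-2})$. ∎

*Comments.* (i) Each layer $j>l$ adds energy proportional to $j^3$ to the error signal. Only a fraction $(l/j)^3$ of it is common to different samples. (ii) Treating the readout as independent of the weights would predict $t^3$. At mid-depth this gives $1/8$, whereas $\Phi(1/2)=4/15$. (iii) The optimal matrix is a construction, and we do not claim a local rule that learns it.

### 3.2 Learned feedback falls short of the optimum

**Theorem 2.** *Every feedback-free rule satisfies*

$$\cos^2(\delta,\hat\delta)\le\frac{\Phi(t)+o(1)}{L-l}.$$

*CLAPP with its learned matrix $B^l_*$ attains equality, with either the lateral or the DFB reference.*

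The proof is in Appendix A.4. The learned prediction $B^l_*c$ is a combination of layer-$l$ activities, wherever $c$ comes from. It therefore misses the isotropic part $\xi$, which carries almost all the energy. By Theorems 1 and 2, a better matrix can raise the cosine of CLAPP by the factor $\sqrt{L-l}$, and asymptotically by no more.

### 3.3 Alignment of weight updates

Take a batch of $m$ independent triples. Let $\mu$ run over its $2m$ sample–reference pairs, with $\varepsilon_\mu=1$ for positives and $\varepsilon_\mu=-1$ for negatives. The BP update of $W^l$ is proportional to

$$G=\sum_\mu\varepsilon_\mu D^l_{x_\mu}\delta_\mu\,z^{l-1\top}_{x_\mu}.$$

The local update $\hat G$ has $\hat\delta_\mu$ in place of $\delta_\mu$.

**Theorem 3.**

(a) *For fixed $r$ and $m$, the supremum of $\cos^2(G,\hat G)$ over rules with $r$ pathways is $o(1)$.*

(b) *For all large $L$, every $m\ge1$ and every shared rule,*

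$$\cos^2(G,\hat G)\le\frac{C\sqrt{\log(2\min(m,L))}}{L},$$

*where $C$ is independent of $m$ and $L$.*

(c) *For $m=1$, the supremum over shared rules is $\dfrac{3+o(1)}{l\,(1-\Phi(t))}$.*

The proof is in Appendix A.5. Part (b) holds even if the feedback is chosen after seeing the batch and its BP gradient. The part of $\delta$ recovered in Theorem 1 is common to both samples of a triple, so it nearly cancels in the contrast. Thus even the optimal matrix of Theorem 1 gives weight updates that become orthogonal to those of BP.

## 4 Bounds at finite depth

The next result needs neither large depth nor (D1) and (D2). It covers any top error vector that is a fixed combination of top-layer activities. This is the form produced by $B^L=I$ and by a Hebbian top projection.

**Proposition 4.** *Fix $0\le l<L$ and a finite signed measure $\alpha$ on unit inputs. Let $\delta_x=J^{l\top}_x\int z^L_w\,\alpha(dw)$ and*

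$$\Psi=\frac1{L-l+1}\sum_{j=l}^{L}\Pi_{l,j-1}.$$

*In the wide limit, for inputs with $\|\delta_x\|>0$:*

(a) *The cosine between $\delta_x$ and any feedback-free signal is at most $(L-l+1)^{-1/2}$.*

(b) *Let $x,y$ be independent with any common law. For any vector $b$ that does not depend on $x$, the mean absolute cosine between $b$ and $\delta_x$ is at most $\sqrt{\mathbb E\,\Psi(x\cdot y)}$.*

The proof is in Appendix A.6. For the first of six layers, (a) gives a cosine below $0.41$. There $\Psi(0)\approx0.583$, so for nearly orthogonal samples (b) bounds every one-pathway rule by about $0.76$. These numbers evaluate the bounds, and we report no simulations.

## 5 Discussion

At random orthonormal weights, adding a ReLU turns the exact equivalence of Zihan et al. into a gap that infinite width does not close. Theorems 1 and 2 separate the part of this gap that is due to Hebbian feedback learning from the part that no feedback matrix can remove.

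Our theorems do not cover trained weights, convolutions, residual connections or depth comparable to width. Theorem 3 also leaves out unshared rules with growing batch size. The results therefore do not contradict the accuracies reported by Zihan et al., or the benefits of width found by Mansur and Zylberberg (2026). They show that closeness to the BP update cannot account for the initial progress of shared rules in the deep networks studied here.

**Biological interpretation.** An apical input computed from the reference alone does not know which higher neurons the current stimulus activates. Neuromodulators can supply this information, but their number must reach order $L^d$. Feedback driven by the current stimulus lies outside the pathway class, and is a natural place to look for better rules.

## Impact Statement

This work is mathematical, and we foresee no direct societal effects.

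## References

- Baldi, P. and Sadowski, P. (2016). A theory of local learning, the learning channel, and the optimality of backpropagation. arXiv:1506.06472.
- Balduzzi, D. et al. (2017). The shattered gradients problem. ICML.
- Casnici, D., Lefebvre, M., Apolinario, M., Dauwels, J. and Frenkel, C. (2026). Learning to backpropagate via coupled direct feedback dynamics. arXiv:2612.16729.
- Cho, Y. and Saul, L. (2009). Kernel methods for deep learning. NeurIPS.
- Daniely, A., Frostig, R. and Singer, Y. (2016). Toward deeper understanding of neural networks. NeurIPS.
- Hayou, S., Doucet, A. and Rousseau, J. (2019). Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.
- Hinton, G. (2022). The forward-forward algorithm: some preliminary investigations. arXiv:2212.13345.
- Huang, K., Wang, Y., Tao, M. and Zhao, T. (2020). Why do deep residual networks generalize better than deep feedforward networks? arXiv:2002.06262.
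- Illing, B., Ventura, J., Bellec, G. and Gerstner, W. (2021). Local plasticity rules can learn deep representations using self-supervised contrastive predictions. NeurIPS.
- Mansur, S. and Zylberberg, J. (2026). Increasing width allows greedy layer-wise training to rival end-to-end backpropagation in self-supervised learning. arXiv:2610.00753.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wu, Z., Liu, H. and Chen, T. (2026). The price of locality: why Forward-Forward underperforms backpropagation? arXiv:2609.33240.
- Yang, G. (2020). Tensor programs III: neural matrix laws. arXiv:2009.10685.
- Zihan, W. S., Delrocq, A., Gerstner, W. and Bellec, G. (2026). Can local learning match self-supervised backpropagation? arXiv:2601.21683.

## Appendix A: Proofs

### A.1 The kernels at large depth

Write $F_1\succeq F_2$ if $F_1-F_2$ has non-negative Taylor coefficients. Such a series in $x\cdot y$ is a positive semidefinite kernel, and products of positive semidefinite kernels are positive semidefinite. Since $\kappa(0)=1/\pi$ and $\kappa'(u)=\frac12+\frac1\pi\arcsin u$, we have $u_j,p_j,\Pi_{l,j}\succeq0$. All three equal one at $u=1$.

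Every coefficient of $u_2$ is positive, because $\kappa\succeq1/\pi+u/2$ and $\kappa$ is not a polynomial. Put $U=u_2-\bar u_2$. By density of polynomials, $\iint U(x\cdot y)\,d\alpha\,d\alpha>0$ for every non-zero signed measure $\alpha$ of total mass zero.

Summing (D1) over dyadic shells gives

$$\sup_x\int_{\theta(x,w)\le\epsilon}\frac{P(dw)}{\theta(x,w)}\le C\epsilon^{d-1}.\tag{5}$$

**Lemma A.1.** *For $j\ge3$, $k\ge j$ and $u=\cos\theta<1$:*

(a) *$\theta_j\le C/j$, $\bar\theta_j\sim3\pi/j$, and $\bar\Pi_{0,j}\sim c_0j^{-3}$ with $c_0>0$.*

(b) *$|p_j-\bar p_j|\le C/(j^2\theta)$, $|u_j-\bar u_j|\le C/(j^3\theta)$, and $|\Pi_{j,k}-\bar\Pi_{j,k}|\le C/(j\theta)$.*

(c) *The functions $h_j=j^3(u_j-\bar u_j)$ have a limit $h$. Under (D1), $\sup_x\int|h_j-h|(x\cdot w)\,P(dw)\to0$.*

(d) *$h_j\succeq cU$ and $p_j-\bar p_j\succeq cj^{-2}U$.*

*Proof.* (a) The map $\psi(\theta)=\arccos\kappa(\cos\theta)$ is increasing, has range $[0,\pi/2]$, and satisfies $\psi(\theta)<\theta$ for $\theta>0$. From $\kappa(\cos\theta)=\cos\theta+\theta^3/(3\pi)+O(\theta^5)$ we get

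$$1/\psi(\theta)=1/\theta+1/(3\pi)+O(\theta).$$

Iteration gives $1/\bar\theta_j=j/(3\pi)+O(\log j)$. Hence $\bar p_j=1-3/j+O(j^{-2}\log j)$, which yields the product estimate. Monotonicity gives $\theta_j\le\bar\theta_{j-1}$.

(b) Choose an integer $i\le C/\theta$ with $\bar\theta_i\le\theta$. Then $\bar\theta_{j+i}\le\theta_j\le\bar\theta_{j-1}$. Consecutive terms of $\bar\theta$ in this range differ by $O(j^{-2})$, so $|\theta_j-\bar\theta_j|\le C/(j^2\theta)$. The first two bounds follow, and the third follows by summing the first.

(c) Since $u_j'=\Pi_{0,j}$,

$$h_j(u)=j^3\,\bar\Pi_{0,j}\int_0^u\prod_{i\le j}\frac{p_i(s)}{\bar p_i}\,ds .$$

By (a) and (b), this converges uniformly on compact subsets of $[-1,1)$. Near $u=1$, use $|h_j|\le C/\theta$ and (5).

(d) For $F_1,F_2\succeq0$ we have $F_1\circ F_2-F_1(F_2(0))\succeq F_1'(F_2(0))\,(F_2-F_2(0))$. Apply this to $(u_{j-2},u_2)$, where the derivative is $\bar\Pi_{2,j}\ge cj^{-3}$. Then apply it to $(\kappa',u_{j-1})$, where the derivative is $1/(\pi\sin\bar\theta_{j-1})\ge cj$. ∎

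This proves (1). It also shows that $u_j$ is a strictly positive definite kernel for $j\ge2$.

### A.2 The backward signal in the wide limit

At fixed depth, activities and Jacobians are bounded uniformly in $n$. Wide limits therefore commute with integrals over inputs.

For a fixed number of orthonormal columns, their image under $W^j$ has the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, with $\Gamma$ standard Gaussian. By induction and the law of large numbers, the empirical law of the coordinates of $(\sqrt n\,a^j_x)_x$, for finitely many $x$, converges with all moments to a centred Gaussian with covariance $u_{j-1}(x\cdot y)$. The arc-cosine integrals give

$$\langle z^j_x,z^j_y\rangle=u_j(x\cdot y),\qquad \tfrac1n\operatorname{tr}D^j_xD^j_y=p_j(x\cdot y).$$

Differentiating the kernel $\|z\|\,\kappa(z\cdot z'/\|z\|)$ in $z$ gives

$$\langle D^j_xz^j_w,a^j_y\rangle=p_j(x\cdot w)\,u_{j-1}(w\cdot y)+q_j(x\cdot w)\,u_{j-1}(x\cdot y),\tag{6}$$

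where $q_j=u_j-p_ju_{j-1}=\sin\theta_{j-1}/\pi$. By sign symmetry of the Gaussian,

$$\|D^j_x\mathbf a\|=\|\mathbf a\|\quad\text{for every linear combination }\mathbf a\text{ of the }a^j_y.\tag{7}$$

In this subsection $\mu=(x,\alpha)$ and $\nu=(y,\beta)$, where $\alpha,\beta$ are finite signed measures. Define

$$\delta^j_\mu=J^{j\top}_x\!\int z^L_w\,\alpha(dw),\qquad s^j_\mu=\int\big[\Pi_{j,L}\,(z^j_w-u_jz^j_x)+u_Lz^j_x\big]\alpha(dw),$$

with kernels evaluated at $x\cdot w$. Put $\xi^j_\mu=\delta^j_\mu-s^j_\mu$. In the wide limit, set

$$Q^j_{\mu\nu}=\langle D^j_xs^j_\mu,D^j_ys^j_\nu\rangle-\langle s^{j-1}_\mu,s^{j-1}_\nu\rangle,\qquad N^k_{\mu\nu}=\sum_{j=k+1}^LQ^j_{\mu\nu}\,\Pi_{k,j-1}(x\cdot y).$$

These are Gaussian integrals, continuous in the inputs.

**Lemma A.2.**

(a) *Let a vector $e$ and a matrix $M$ be functions of $W^1,\dots,W^j$, with bounded Euclidean and operator norms. Then, in probability,*

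$$\langle e,\xi^j_\mu\rangle\to0,\qquad\langle\xi^j_\mu,M\xi^j_\nu\rangle-\tfrac1n(\operatorname{tr}M)\,N^j_{\mu\nu}\to0.$$

(b) *$Q^j$ is positive semidefinite, and $2\|s^{j-1}_\mu\|^2\le\|D^j_xs^j_\mu\|^2\le2\|s^j_\mu\|^2$.*

*Proof.* Substituting (6) into the definition of $s^j_\mu$ gives, for every input $y$,

$$\langle D^j_xs^j_\mu,a^j_y\rangle=\langle s^{j-1}_\mu,z^{j-1}_y\rangle.\tag{8}$$

(a) By bilinearity and bounded convergence, it suffices to treat point masses $\alpha$ and $\beta$. Only a set $X$ of at most four inputs is then involved. We use downward induction, starting from $\xi^L=0$. Assume the claim at layer $j$, and let $V=\operatorname{span}\{z^{j-1}_y:y\in X\}$.

We have $\langle\delta^{j-1}_\mu,z^{j-1}_y\rangle=\langle\delta^j_\mu,D^j_xa^j_y\rangle$. The induction hypothesis and (8) thus give $\langle\xi^{j-1}_\mu,z^{j-1}_y\rangle\to0$ for $y\in X$.

Next, $V$ has a basis of activities whose limiting Gram matrix is invertible. This is clear for $j-1=0$, and follows from strict positive definiteness for $j-1\ge2$. For $j-1=1$, a null vector of the limiting Gram matrix is a linear relation among the continuous functions $g\mapsto\rho(g\cdot y)$, so the relation holds at every width. Consequently, the projection of $\xi^{j-1}_\mu$ onto $V$ tends to zero.

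Now replace $W^j$ by $W^jO$, where $O$ fixes $V$ and is an independent uniform orthogonal map of $V^\perp$. The law of the weights and all activities on $X$ are unchanged. Since $s^{j-1}_\mu\in V$, the vector $\xi^{j-1}_\mu$ becomes $O^\top\xi^{j-1}_\mu$. For bounded vectors in $V^\perp$, the linear and bilinear forms in the claim have variance $O(1/n)$ over $O$. Their means are $0$ and $\frac1n(\operatorname{tr}M)\langle\xi^{j-1}_\mu,\xi^{j-1}_\nu\rangle+O(1/n)$.

It remains to compute this inner product. Up to vanishing terms, orthonormality of $W^j$ gives

$$\langle\xi^{j-1}_\mu,\xi^{j-1}_\nu\rangle=\langle D^j_x\delta^j_\mu,D^j_y\delta^j_\nu\rangle-\langle s^{j-1}_\mu,s^{j-1}_\nu\rangle=Q^j_{\mu\nu}+p_jN^j_{\mu\nu}=N^{j-1}_{\mu\nu}.$$

(b) By (8), $D^j_xs^j_\mu-W^js^{j-1}_\mu$ is orthogonal to every $a^j_y$, and hence to every $W^js^{j-1}_\nu$. So $Q^j$ is the Gram kernel of these differences. Using $D^2=\sqrt2D$ and (7),

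$$\|s^{j-1}_\mu\|^2=\tfrac1{\sqrt2}\langle D^j_xs^j_\mu,D^j_xW^js^{j-1}_\mu\rangle\le\tfrac1{\sqrt2}\|D^j_xs^j_\mu\|\,\|s^{j-1}_\mu\|.$$

The upper bound follows from $\|D^j_x\|\le\sqrt2$. ∎

### A.3 Proof of Lemma 1

**The learned projections.** Consider layer $j$ with a reference from layer $k$, where $j,k\in\{l,L\}$. If the hinge is replaced by $1-s$, the minimizer is

$$B=\frac1{2\lambda}\iint z^j_wz^{k\top}_{w'}\,\phi(w,w')\,P(dw)P(dw').$$

The finite-width kernels are Lipschitz uniformly in $n$, so they converge uniformly. Since $\phi$ has zero marginals, we obtain, uniformly in $x'$,

$$Bz^k_{x'}=\frac1{2\lambda k^3}\int z^j_w\,\alpha^k_{x'}(dw),\qquad\frac{d\alpha^k_{x'}}{dP}(w)=\int\phi(w,w')\,h_k(w'\cdot x')\,P(dw').\tag{9}$$

These measures have mass zero and uniformly bounded densities. By Lemma A.1(c), the densities converge uniformly to those of measures $\alpha^\infty_{x'}$, defined with $h$ in place of $h_k$.

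The scores equal $(2\lambda k^3j^3)^{-1}\int h_j(x\cdot w)\,d\alpha^k_{x'}=O(L^{-6})$. For large $L$ they lie strictly inside the margin. So $B$ is a local minimizer of the hinge loss, and $B=B^j_*$ by strict convexity.

The rescaled BP signal is therefore $\delta^l_\mu$ with $\alpha=\alpha^L_{x'}$. Take $s_\mu=s^l_\mu$, $\xi_\mu=\xi^l_\mu$ and $N=N^l$. Lemma A.2 gives (2).

**The correlated part.** Put $v^j_{x'}=\int z^j_w\,d\alpha^L_{x'}$ and $\mathcal E(x',y')=\iint h\,d\alpha^\infty_{x'}d\alpha^\infty_{y'}$. Uniformly for $l-1\le j\le L$,

$$\langle v^j_{x'},v^j_{y'}\rangle=j^{-3}[\mathcal E(x',y')+o(1)].\tag{10}$$

We claim that, in the same range,

$$\|s^j_\mu-\bar\Pi_{j,L}v^j_{x'}\|\le CL^{-2},\qquad\|D^j_xs^j_\mu-\sqrt2\,\bar\Pi_{j,L}v^j_{x'}\|\le CL^{-2}.\tag{11}$$

Drop the subscript $x'$. The first difference equals

$$\int(\Pi_{j,L}-\bar\Pi_{j,L})(z^j_w-u_jz^j_x)\,d\alpha+z^j_x\int(u_L-\bar\Pi_{j,L}u_j)\,d\alpha .$$

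Here $\|z^j_w-u_jz^j_x\|=\sin\theta_j\le C/L$. By Lemma A.1(b) and (5), the first integral is $O(L^{-2})$. The second is $O(L^{-3})$, because $\alpha$ has mass zero.

For the second bound, let $\mathbf a=W^jv^{j-1}$ and $\tau(w)=\int u_{j-1}(w\cdot w')\,\alpha(dw')=O(L^{-3})$. Since $1-p_j$ and $q_j$ are $O(1/L)$, equation (6) gives

$$\langle v^j,D^j_x\mathbf a\rangle=\int p_j(x\cdot w)\tau(w)\,d\alpha+\tau(x)\int q_j(x\cdot w)\,d\alpha=\|v^{j-1}\|^2+O(L^{-4}).$$

By (7), $\|D^j_x\mathbf a\|^2=\|v^{j-1}\|^2$. The mean value theorem gives $u_j-\bar u_j=(1-O(1/L))(u_{j-1}-\bar u_{j-1})$, so $\|v^j\|^2=\|v^{j-1}\|^2+O(L^{-4})$. Together these yield $\|v^j-D^j_x\mathbf a\|=O(L^{-2})$. As $(D^j_x-\sqrt2I)D^j_x=0$, it follows that $\|(D^j_x-\sqrt2I)v^j\|=O(L^{-2})$. This proves (11).

Equations (10) and (11) give

$$Q^j_{\mu\nu}=2\bar\Pi_{j,L}^2\langle v^j_{x'},v^j_{y'}\rangle-\bar\Pi_{j-1,L}^2\langle v^{j-1}_{x'},v^{j-1}_{y'}\rangle+O(L^{-7/2})=\frac{j^3}{L^6}\mathcal E(x',y')+o(L^{-3}).$$

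The estimate of $\|s_\mu\|^2$ in (3) follows in the same way.

**Non-degeneracy.** Let $\chi=\phi\,(P\otimes P)$. We show that

$$I_0:=\iint\mathcal E(x',y')\,U(x\cdot y)\,\chi(dx,dx')\,\chi(dy,dy')>0.\tag{12}$$

Let $F$, $H$ and $U$ be the operators on $L^2(P)$ with kernels $\phi$, $h$ and $U$. The operator $H$ is bounded by (5) and the Schur test. By Lemma A.1(c,d), both $H$ and $U$ are strictly positive on non-zero functions of mean zero. The operator $F$ is non-zero, self-adjoint and Hilbert–Schmidt, and its range consists of mean-zero functions.

Hence $A=FHF$ and $AHA$ are non-zero positive semidefinite trace-class operators whose ranges consist of mean-zero functions. Since $\mathcal E$ is the kernel of $HAH$, we get $I_0=\operatorname{tr}(UAHA)>0$.

In particular, $\mathcal E$ is not almost everywhere zero. The inequality $\mathcal E(x',y')^2\le\mathcal E(x',x')\mathcal E(y',y')$ then gives $\int\mathcal E(x',x')\,dP>0$. ∎

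### A.4 Proof of Theorem 2

Normalize a feedback-free signal so that $\mathbb E\|\hat\delta\|^2=1$. Let $e=\hat\delta/\|\hat\delta\|$, with $e=0$ where $\hat\delta=0$. By Cauchy–Schwarz, Lemma A.2(a) and bounded convergence,

$$(\mathbb E\langle\hat\delta,\xi\rangle)^2\le\mathbb E\langle e,\xi\rangle^2\to0 .$$

Therefore, by (3) and (4),

$$\cos^2(\delta,\hat\delta)\le\frac{\mathbb E\|s\|^2}{\mathbb E\|\delta\|^2}=\frac{t^3+o(1)}{L\omega}=\frac{\Phi+o(1)}{L-l}.$$

By (9), the CLAPP signal is a constant multiple of $\int z^l_w\,d\alpha^k_{x'}$ in the wide limit, with $k=l$ or $k=L$. This vector depends only on $W^1,\dots,W^l$, so it is orthogonal to $\xi$. The densities of $\alpha^l_{x'}$ and $\alpha^L_{x'}$ have the same uniform limit, so the vector differs from $v^l_{x'}$ by $o(L^{-3/2})$. By (10) and (11), its cosine with $s$ tends to one, which gives equality. ∎

### A.5 Proof of Theorem 3

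**A projection that annihilates shared updates.** The samples are almost surely distinct. The Gram matrix $\Sigma$ of their activities $z^{l-1}_{x_\mu}$ is therefore invertible in the wide limit. Their span contains a unit vector $e$ with

$$\langle e,z^{l-1}_{x_\mu}\rangle=\sqrt\eta\ \text{ for all }\mu,\qquad\eta=1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1).$$

Since $\Sigma-\bar u_{l-1}\mathbf 1\mathbf 1^\top$ is positive semidefinite, $\eta\ge\bar u_{l-1}$.

Let $S$ be the diagonal projector onto the layer-$l$ neurons that are active for every sample. Then $T(M)=SMee^\top$ is an orthogonal projection on matrices, and

$$T\hat G=\sqrt{2\eta}\;S\Big(\sum_\mu\varepsilon_\mu\hat\delta_\mu\Big)e^\top.\tag{13}$$

In particular, $T\hat G=0$ for every shared rule.

**Few neurons switch within a batch.** The limit $p_S$ of $2\operatorname{tr}S/n$ is the probability that a Gaussian process with covariance $u_{l-1}$ has the same sign at all samples. Write this process as $\sqrt{\bar u_{l-1}}\,g_0+\zeta_x$, with $g_0$ standard normal and independent of $\zeta$. Signs can differ only if $\sqrt{\bar u_{l-1}}\,|g_0|\le\max_\mu|\zeta_{x_\mu}|$. So $1-p_S$ is at most $C$ times the expected maximum.

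Each $\zeta_x$ has variance $O(L^{-2})$, so the expected maximum is at most $C\sqrt{\log(2m)}/L$.

For a second bound we use Dudley's inequality (Vershynin, 2018, Theorem 8.1.3). It bounds the expected supremum of a centred Gaussian process by $C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number in the $L^2$ metric of the process. Here that metric is at most $\min(\|x-y\|,C/L)$. The expected supremum over the sphere is thus at most

$$C\int_0^{C/L}\sqrt{n_0\log(3/\epsilon)}\,d\epsilon\le C\sqrt{\log L}/L.$$

Taking absolute values at most doubles this and adds $O(1/L)$. For every batch, therefore,

$$1-p_S\le C\sqrt{\log(2\min(m,L))}/L.\tag{14}$$

**Decomposition of the BP update.** Split $G=G_s+G_\xi$ according to $\delta=s+\xi$. By (10) and (11), each triple contributes to $G_s$ the matrix

$$\sqrt2\,\bar\Pi_{l,L}\,v^l_{x'}(z^{l-1}_{x^+}-z^{l-1}_{x^-})^\top+O(L^{-2})=O(L^{-2}).$$

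Thus $\|G_s\|^2\le Cm^2L^{-4}$. Let $g=u_{l-1}p_l$ and $\bar g=g(0)$, and put

$$Y=\sum_{\mu,\nu}\varepsilon_\mu\varepsilon_\nu N_{\mu\nu},\qquad Z=\sum_{\mu,\nu}\varepsilon_\mu\varepsilon_\nu\,[g(x_\mu\cdot x_\nu)-\bar g]\,N_{\mu\nu}.$$

Both are non-negative. Lemma A.2(a) gives

$$\|G\|^2=\|G_s\|^2+\|G_\xi\|^2,\qquad\|G_\xi\|^2=\bar gY+Z,\qquad\|TG_\xi\|^2=\eta p_SY.\tag{15}$$

We have $|N_{\mu\nu}|\le CL^{-2}$ and $1-\bar g\le C/L$. For $\mu\ne\nu$ the samples are independent, so $\mathbb E|g-\bar g|\le CL^{-2}$ by Lemma A.1(b) and (5). Hence

$$\mathbb EZ+\mathbb E\|G_s\|^2\le C\,(mL^{-3}+m^2L^{-4}).\tag{16}$$

**A lower bound on $\mathbb EY$.** By (4), the terms within one triple have total expectation at least $cL^{-2}$. Each ordered pair of distinct triples contributes

$$\sum_{j=l+1}^L\iint Q^j_{\mu\nu}\,\Pi_{l,j-1}(x\cdot y)\,\chi(d\mu)\chi(d\nu).$$

Every term of this sum is non-negative. For $j>(l+L)/2$, expanding the product and using Lemma A.1(d) gives

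$$\Pi_{l,j-1}\succeq\bar\Pi_{l,j-1}\sum_{i=l+1}^{j-1}(p_i-\bar p_i)\succeq cU/L .$$

By (3) and (12), each of these terms is at least $cL^{-4}$, and there are order $L$ of them. Consequently,

$$\mathbb EY\ge c\,(mL^{-2}+m^2L^{-3}).\tag{17}$$

**Part (b).** Since $T\hat G=0$, the squared cosine is at most $\mathbb E\|G-TG\|^2/\mathbb E\|G\|^2$. By (15) and $\bar g\le\eta\le1$,

$$\|G-TG\|^2\le2(1-p_S)Y+2Z+2\|G_s\|^2,\qquad\|G\|^2\ge\bar gY .$$

Now apply (14), (16) and (17).

**Part (c).** For $m=1$, optimize the shared vector one neuron at a time. Rows active for at most one sample can be matched exactly. For a row active for both, only the component along $z^{l-1}_{x^+}-z^{l-1}_{x^-}$ can be matched. The component along their sum remains. With $\Delta=\delta_+-\delta_-$, the least squared error is

$$\tfrac12(1+u_{l-1})\,\langle\Delta,D^l_{x^+}D^l_{x^-}\Delta\rangle=p_l\,(N_{++}+N_{--}-2N_{+-})+O(L^{-4}).$$

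Here we used Lemma A.2(a), (11) and $u_{l-1}=1-O(L^{-2})$. Also,

$$\|G\|^2=N_{++}+N_{--}-2p_lN_{+-}+O(L^{-4}).$$

The captured energy is therefore $(1-p_l)(N_{++}+N_{--})+O(L^{-4})$. By Lemma A.1, $l(1-p_l)\to3$ boundedly and almost surely. Taking expectations and using (4) gives the stated ratio.

**Part (a).** Fix the $m$ references and draw $R$ conditionally independent copies of the samples. This gives updates $G_1,\dots,G_R$. Build $T$ from all $2mR$ samples. By (13), all the $T\hat G_k$ lie in one subspace of dimension at most $rm$. If $\Gamma$ is the Gram matrix of the $TG_k$, then

$$\sum_{k=1}^R\|G_k-\hat G_k\|^2\ge\operatorname{tr}\Gamma-\Lambda_{rm}(\Gamma).$$

In (4), the term $\omega\Phi\,\mathcal E$ cancels between the two samples of each triple. Moreover, $\eta p_S\to1$, $g\to1$ uniformly and $L\|G_s\|\to0$. Thus, boundedly and almost surely,

$$L^2\Gamma\to\Omega I_R,\qquad L^2\|G_k\|^2\to\Omega,\qquad\Omega=2\omega(1-\Phi)\sum_{i=1}^m\mathcal E(x'_i,x'_i).$$

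Taking expectations shows that every rule has relative error at least $1-rm/R-o(1)$. Since $R$ is arbitrary, (a) follows. ∎

### A.6 Proof of Proposition 4

Use Lemma A.2 with $\mu=(x,\alpha)$ and $\nu=(y,\alpha)$. In this proof only, redefine $Q^l_{\mu\nu}=\langle s^l_\mu,s^l_\nu\rangle$, so that

$$\langle\delta_x,\delta_y\rangle=\sum_{j=l}^LQ^j_{\mu\nu}\,\Pi_{l,j-1}(x\cdot y).$$

Put $\sigma_j=\|s^j_\mu\|^2$. By Lemma A.2(b), $\sigma_j$ is non-decreasing, and $\sigma_{j-1}\le Q^j_{\mu\mu}\le2\sigma_j-\sigma_{j-1}$ for $j>l$. Hence $\sum_{j=l}^iQ^j_{\mu\mu}\le(i-l+1)\sigma_i$, while each later term is at least $\sigma_i$. It follows that

$$\sum_{j=l}^iQ^j_{\mu\mu}\le\frac{i-l+1}{L-l+1}\,\|\delta_x\|^2.\tag{18}$$

Taking $i=l$ proves (a), because a feedback-free direction is orthogonal to $\xi^l_\mu$.

The factors $\Pi_{l,j-1}(x\cdot y)$ are non-negative and non-increasing in $j$. Summation by parts in (18) gives $\sum_jQ^j_{\mu\mu}\Pi_{l,j-1}\le\Psi\|\delta_x\|^2$, and likewise for $\nu$. By Cauchy–Schwarz,

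$$|\langle\delta_x,\delta_y\rangle|\le\Psi(x\cdot y)\,\|\delta_x\|\,\|\delta_y\|.$$

Finally, for a unit vector $b$, put $e_x=\operatorname{sign}\langle b,\delta_x\rangle\,\delta_x/\|\delta_x\|$. Then

$$(\mathbb E\langle b,e_x\rangle)^2\le\|\mathbb Ee_x\|^2=\mathbb E\langle e_x,e_y\rangle\le\mathbb E\,\Psi(x\cdot y),$$

which is (b). ∎
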